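# Decentralized Proximal Point-type Methods When Only the Sum Is Convex-Concave

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized saddle point problems whose global objective is $\mu$-strongly convex-strongly concave, while the local objectives are only $L$-smooth. Let $\kappa=L/\mu$ and let $\gamma$ be the spectral gap of the network. We first ask which stepsizes make the decentralized proximal point method (DPPSP) of Liu et al. converge. For ill-conditioned unconstrained problems the threshold has order $\gamma\kappa^{-1/3}/L$, and above it two nodes can circle the solution forever. We then damp these orbits with local running averages, which need no communication. The resulting deterministic method handles constraints and spends $O(\kappa\gamma^{-1/2}\log\log\kappa)$ communication rounds per digit of accuracy. The best published bound we know for gossip methods has $\log\kappa$ in place of $\log\log\kappa$. Finally, we prove a matching lower bound for all linear time-invariant gossip methods with one oracle call per iteration, however large their memory.

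## 1 Introduction

We consider the saddle point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x,y):=\frac1N\sum_{n=1}^N f_n(x,y),\tag{1}$$

where $f_n$ is known only to node $n$ of a network. Liu et al. [1] proposed DPPSP for this problem. They bounded its error under weak convexity-concavity, and proved convergence to stationarity when all the local operators share a Minty solution.

Both arguments work node by node. In particular, Assumption 1 of [1] is stated for $f$, but the proof applies it to every $f_n$. A well-behaved objective can, however, be split into non-convex non-concave pieces. This raises two questions. *Does DPPSP converge when only the sum is convex-concave? If not, what does it cost to repair it?*

The following picture guides our answers. When the average iterate moves, the nodes disagree by an amount proportional to its speed. They then evaluate their operators at different points, which biases the average operator. This bias is linear in the speed and can point away from the solution. The damping supplied by a proximal step is only quadratic in the speed, so a slow rotation can sustain itself.

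Call the *cost* of a method the worst-case number of communication rounds it needs, asymptotically, to divide the error by $e$. Our results are as follows.

| Method | Cost | Reference |
|---|---|---|
| DPPSP with its best stepsize, for large $\kappa$ | $\Theta(\kappa^{4/3}/\gamma)$ | Theorem 1 |
| DPPSP with $J$ local running averages | $O\big((J+1)\kappa^{1+1/(4J+3)}/\gamma\big)$ | Theorem 2 |
| Explicit variant with Chebyshev gossip | $O(\kappa\gamma^{-1/2}\log\log\kappa)$ | Theorem 3 |
| Every stationary method (Definition 2) | $\Omega(\kappa\gamma^{-1/2}\log\log\kappa)$ | Theorem 4 |

When every $f_n$ is $\mu$-strongly convex-strongly concave, the optimal cost is $\Theta(\kappa\gamma^{-1/2})$ [3]. For stationary methods, the price of assuming this only of the sum is therefore a factor $\Theta(\log\log\kappa)$.

Section 2 lists the assumptions, and Section 3 defines stationary methods. Section 4 presents the algorithms, Section 5 states the results, and Section 6 discusses their limits. The proofs are in the Appendix.

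### 1.1 Related Work

**Decentralized saddle point problems.** DPPSP is an operator version of P-EXTRA [2]. For convex-concave local functions, see [3, 4, 5]. Extragradient with gradient tracking [6] has cost $O((\kappa/\gamma)^{4/3})$, as tabulated in [3]. Methods that average almost exactly at every iteration imitate a centralized algorithm, and so rely only on properties of the sum. This approach gives $O(\kappa\gamma^{-1/2}\log^2(1/\epsilon))$ rounds for accuracy $\epsilon$ in [7], again as tabulated in [3]. Combined with tracking it gives cost $O(\kappa\gamma^{-1/2}\log\kappa)$ [8], the best published bound of this kind that we know.

**Decentralized optimization.** A similar logarithm appears in accelerated minimization with non-convex summands [9]. Hong et al. [10] obtain divergence from local terms that cancel in the sum and have non-Lipschitz gradients. Our cancelling terms can have arbitrarily small Hessians.

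**Algorithms as feedback systems.** We adopt the viewpoint of [11, 12]. Our upper bounds use multipliers of Zames–Falb type [13], one for each time scale. Cycles were used to rule out acceleration of the heavy-ball method in [14], and complex analysis was used to limit rates on quadratics in [15]. Our lower bound combines these two ideas with an estimate in the spirit of Bode's integral relations [16]. To turn a vector field into a saddle function we use a device that appears in [17].

**Anchoring.** Regularization toward one running average is used in [18]. Anchors with geometrically growing weights appear in recursive regularization [19, 20]. Here the anchors all move at once, at different speeds, and their purpose is to absorb consensus error.

**Notation.** We write $z=[x;y]\in\mathbb R^d$ and $\mathcal Z=\mathcal X\times\mathcal Y$. Boldface denotes a stack $\mathbf z=(z_1,\dots,z_N)$, with average $\bar z$ and norm $|\mathbf z|^2=\frac1N\sum_n|z_n|^2$. The stack of $N$ copies of $z$ is $\mathbf 1z$. On sequences, $\mathsf S$ is the delay $(\mathsf Sz)^t=z^{t-1}$, and

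$$\Delta=I-\mathsf S,\qquad E=2\mathsf S-\mathsf S^2=I-\Delta^2 .$$

We identify $\mathbb C$ with $\mathbb R^2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Preliminaries

**Definition 1.** A set-valued operator $\mathcal M$ is *$\mu$-strongly monotone* if $\langle u-u',z-z'\rangle\ge\mu|z-z'|^2$ whenever $u\in\mathcal M(z)$ and $u'\in\mathcal M(z')$. A function $g$ is *$\rho$-weakly convex-weakly concave* if $g+\frac\rho2(|x|^2-|y|^2)$ is convex-concave.

**Assumption 1.** The sets $\mathcal X,\mathcal Y$ are nonempty, closed and convex. Each $\nabla f_n$ is $L$-Lipschitz on $\mathcal Z$.

**Assumption 2.** On $\mathcal Z$, the average $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, with $\mu>0$.

**Assumption 3.** The mixing matrix $W$ is symmetric, is supported on the network, and satisfies $W\mathbf 1=\mathbf 1$. Its eigenvalues on $\mathbf 1^\perp$ lie in $(0,1-\gamma]$, where $0<\gamma\le1/2$.

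An *instance* is a choice of functions and mixing matrix satisfying these assumptions. Put

$$F_n=[\nabla_xf_n;-\nabla_yf_n],\qquad \bar F=\frac1N\sum_nF_n,\qquad F(\mathbf z)=(F_n(z_n))_{n\le N}.$$

Let $\mathcal N_{\mathcal Z}$ be the normal cone and $\Pi$ the projection onto $\mathcal Z$. The operator $\bar F+\mathcal N_{\mathcal Z}$ is maximal and $\mu$-strongly monotone. Its unique zero $z^*$ is the saddle point of (1).

## 3 Problem Formulation

In this section $\mathcal Z=\mathbb R^d$. DPPSP with stepsize $\alpha<1/L$ solves $\mathbf z^1+\alpha F(\mathbf z^1)=(2W-I)\mathbf z^0$, and then

$$\mathbf z^t+\alpha F(\mathbf z^t)=W(2\mathbf z^{t-1}-\mathbf z^{t-2})+\alpha F(\mathbf z^{t-1}),\qquad t\ge2.\tag{2}$$

Thus it obtains its iterates by passing the operator values through a fixed linear filter. We compare it with all methods of that form.

**Definition 2.** A *stationary method with $k\ge1$ rounds per iteration* is a sequence of real polynomials $h_0,h_1,\dots$ such that $\deg h_l\le kl$, the constant $h_0$ lies in $[0,1/L)$, and

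$$H_\lambda(\zeta)=\sum_{l\ge0}h_l(\lambda)\zeta^l$$

is rational in $\zeta$ for every $\lambda$. The polynomials may depend on $\mu,L,\gamma$. A *run* is a pair of sequences indexed by $\mathbb Z$ that vanish for all sufficiently negative $t$ and satisfy

$$\mathbf z^t=-\sum_{l\ge0}h_l(W)\mathbf u^{t-l}\quad(t\in\mathbb Z),\qquad \mathbf u^t=F(\mathbf z^t)\quad(t\ge1).\tag{3}$$

This describes any algorithm that stores finitely many vectors and repeats a fixed program made of linear combinations, $k$ rounds of multiplication by $W$, and one call to $F_n$ or its resolvent. A round may carry any number of vectors. The inputs $\mathbf u^t$ with $t\le0$ are free, and they set the initial memory to any reachable state.

**Definition 3.** The *cost* of a stationary method is the infimum of $k/\eta$ over all $\eta>0$ such that every run on every instance satisfies $\limsup_t|\mathbf z^t-\mathbf 1z^*|^{1/t}\le e^{-\eta}$. The cost is infinite if there is no such $\eta$.

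By rescaling, we take $L=1$ in Lemma 1 and in all proofs. Define the following rational functions, with values in $\mathbb C\cup\{\infty\}$:

$$K_\lambda=\frac1{H_\lambda},\qquad R_\lambda=\frac1{K_\lambda+1/2}.\tag{4}$$

The function $K_1$ governs the average iterate. For $\lambda<1$, the function $R_\lambda$ measures the disagreement caused by an input along an eigenvector of $W$ with eigenvalue $\lambda$. For DPPSP, $k=1$ and

$$K_\lambda(\zeta)=\frac1\alpha\Big(\lambda s+\frac{1-\lambda}s\Big),\qquad s=1-\zeta.\tag{5}$$

## 4 Algorithm

The real part of $K_1(e^{i\omega})$ is the damping applied to a rotation of frequency $\omega$. For DPPSP it is about $\omega^2/(2\alpha)$. To overcome a bias that is linear in the speed, we want damping closer to $|\omega|$. We build it from several quadratic pieces.

Fix an integer $J\ge0$ and a ratio $r\ge1$. Set $b_j=\mu r^j/2$ for $0\le j\le J$, and $\nu_j=J\alpha b_j$ for $1\le j\le J$. Each node keeps $J$ running averages, called anchors, and modifies its operator value:

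$$\mathbf a_j^t=\frac{\mathbf a_j^{t-1}+\nu_j\mathbf z^t}{1+\nu_j},\qquad \mathbf v^t=F(\mathbf z^t)+\sum_{j=1}^Jb_j(\mathbf z^t-\mathbf a_j^t).\tag{6}$$

Anchor $j$ adds damping of order $b_j\min\{1,\omega^2/\nu_j^2\}$. It does not move the fixed points and is never transmitted.

Both algorithms start from a common point $z^0\in\mathcal Z$, with $\mathbf z^t=\mathbf a_j^t=\mathbf 1z^0$ and $\mathbf v^t=0$ for $t\le0$.

> **Algorithm 1: Anchored DPPSP** (for $\mathcal Z=\mathbb R^d$)
>
> For $t=1,2,\dots$, solve (6) together with
> $$\mathbf z^t+\alpha\mathbf v^t=W(2\mathbf z^{t-1}-\mathbf z^{t-2})+\alpha\mathbf v^{t-1}.$$

An iteration takes one round of communication and one local resolvent call with stepsize at most $\alpha$. For $J=0$ this is DPPSP.

A local resolvent step creates disagreement however accurate the preceding gossip was. Our second algorithm therefore replaces it by an optimistic gradient step [21], which it tracks by dynamic average consensus [22]. It uses Chebyshev gossip [23]: with $T_k$ the Chebyshev polynomial, put

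$$\widetilde W=T_k\Big(\frac{2W}{1-\gamma}-I\Big)\Big/T_k\Big(\frac{1+\gamma}{1-\gamma}\Big).$$

> **Algorithm 2: Explicit anchored method**
>
> Set $\mathbf p^0=\boldsymbol\psi^0=\mathbf 1z^0$. For $t=1,2,\dots$:
> 1. Compute $\boldsymbol\psi^t=\mathbf z^{t-1}-\alpha(2\mathbf v^{t-1}-\mathbf v^{t-2})$.
> 2. Compute $\mathbf p^t=\widetilde W(\mathbf p^{t-1}+\boldsymbol\psi^t-\boldsymbol\psi^{t-1})$.
> 3. Set $z_n^t=\Pi(p_n^t)$ at each node.
> 4. Update the anchors and $\mathbf v^t$ by (6).

An iteration takes one gradient, one projection, and $k$ rounds that each carry a single vector. For $\mathcal Z=\mathbb R^d$, the two algorithms read

$$\mathbf z=WE\mathbf z-\alpha\Delta\mathbf v\qquad\text{and}\qquad\mathbf z=\widetilde WE(\mathbf z-\alpha\Delta\mathbf v).$$

Every factor $W$ or $\widetilde W$ comes with a delay, so both are stationary methods.

## 5 Theoretical Results

Our negative results all come from one criterion. It concerns the two-node matrix

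$$W_\lambda=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix},\qquad 0<\lambda\le1-\gamma.$$

**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. Let $L=1$, $0<\mu\le1/4$ and $0<\rho\le1/2$, and fix a stationary method. Suppose that for some $\zeta$ with $|\zeta|=1$ and some integer $j\ge1$, the value $R_\lambda(\zeta^j)$ is finite and*

$$|K_1(\zeta)|\le\frac14,\qquad \mu+\operatorname{Re}K_1(\zeta)\le\frac{c_0\rho^2}{j}\min\{1,|R_\lambda(\zeta^j)|\}.\tag{7}$$

*Then some instance on $\mathbb R^4\times\mathbb R^4$ with matrix $W_\lambda$ has a bounded run with $|\bar z^t-z^*|\ge1$ for all $t\ge0$. In this instance $f$ is quadratic, and $f_1,f_2$ are $C^\infty$ and $\rho$-weakly convex-weakly concave.*

Our positive results all take the form

$$|\mathbf z^t-\mathbf 1z^*|\le C(\alpha\mu)^{-C}M_0\Big(1+\frac{\alpha\mu}4\Big)^{-t/2},\qquad M_0=|z^0-z^*|+\frac{|F(\mathbf 1z^*)|}L.\tag{8}$$

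This is for the initialization of Section 4. In the unconstrained case the proofs give the same rate for every run, with a prefactor depending on the run. The cost is then $O(k/(\alpha\mu))$.

**Theorem 1.** *Consider DPPSP with $\mathcal Z=\mathbb R^d$ and $0<\alpha<1/L$. There is an absolute constant $C_1$ such that the following hold.*

*(i) If $\alpha L\le\gamma\kappa^{-1/3}/100$, then (8) holds on every instance.*

*(ii) If $\kappa\ge\max\{C_1^3,\gamma^{-3/2}\}$ and $\alpha L\ge C_1\gamma\kappa^{-1/3}$, then for some two-node instance and some $\mathbf z^0$ the iterates stay bounded away from $z^*$.*

*(iii) For every $\alpha$, $\gamma$ and $\rho>0$, the same failure occurs for some $\mu>0$, with $f$ quadratic and with $\rho$-weakly convex-weakly concave local functions.*

When $F_n(z)=\mu z$, DPPSP contracts a common starting point by exactly $(1+\alpha\mu)^{-1}$ per step. Hence, in the range of $\kappa$ in (ii), its best cost is $\Theta(\kappa^{4/3}/\gamma)$.

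The failing orbits are bounded, so they persist for compact sets $\mathcal X,\mathcal Y$ that contain them in their interiors. Part (iii) therefore shows that the weak convexity assumption in [1, Theorem 1] must be read as an assumption on each $f_n$. No fixed stepsize works for all convex-concave sums.

**Theorem 2.** *Let $\mathcal Z=\mathbb R^d$, $J\ge0$ and $\theta=\kappa^{-1/(4J+3)}$. Run Algorithm 1 with*

$$r=\theta^{-4},\qquad \alpha L\le\frac{\gamma\theta}{100(J+1)}.$$

*Then (8) holds on every instance. With the largest allowed stepsize, the cost is $O\big((J+1)\kappa^{1+1/(4J+3)}/\gamma\big)$.*

One extra vector of local memory thus lowers the exponent of $\kappa$ from $4/3$ to $8/7$, and two lower it to $12/11$. The communication per iteration is unchanged.

**Theorem 3.** *Let $\kappa\ge16$ and $\ell=\log_2\kappa$. Let $J$ be the largest integer with $2^{J-1}\le\kappa/\ell^2$. Run Algorithm 2 with*

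$$r=2,\qquad \alpha=\frac1{100L},\qquad k=\big\lceil\gamma^{-1/2}\log(2\cdot10^4\ell^{3/2})\big\rceil.$$

*Then (8) holds on every instance, with or without constraints.*

To reach an accuracy $\epsilon\le M_0$, each node therefore uses $O(\kappa\log(\kappa M_0/\epsilon))$ gradients and stores $O(\log\kappa)$ vectors. The number of communication rounds is

$$O\Big(\frac{\kappa\log\log\kappa}{\sqrt\gamma}\,\log\frac{\kappa M_0}\epsilon\Big).$$

The gain comes from the accuracy required of the gossip step. It only has to reduce disagreement by a factor polynomial in $\log\kappa$, instead of polynomial in $\kappa$. The last theorem shows that stationary methods can do no better.

**Theorem 4.** *There are absolute constants $c,\kappa_0>0$ such that, for all $\kappa\ge\kappa_0$ and $0<\gamma\le1/2$, every stationary method has cost at least*

$$c\,\frac{\kappa\log\log\kappa}{\sqrt\gamma}.$$

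The two logarithms have different sources. By Lemma 1, a convergent method must supply damping on each of about $\log\kappa$ time scales, in proportion to its disagreement. A fast rate limits the total damping, so the disagreement must shrink like a negative power of $\log\kappa$. Achieving this by gossip takes order $\gamma^{-1/2}\log\log\kappa$ rounds.

## 6 Conclusion

When only the sum is strongly convex-strongly concave, DPPSP needs a stepsize that shrinks like $\kappa^{-1/3}$. Local running averages remove almost all of this loss. The optimal cost of stationary methods is $\Theta(\kappa\gamma^{-1/2}\log\log\kappa)$.

The results have three limits. Theorems 1(i) and 2 are proved only without constraints. We do not claim that the exponent in Theorem 2 is optimal for a given $J\ge1$. Theorem 4 does not cover methods that are randomized or time-varying, that make several oracle calls per iteration, or that use more information about $W$ than $\gamma$.

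## 7 Appendix

### 7.1 Proof of Lemma 1

**Exponential signals.** Let $\lambda'$ be an eigenvalue of $W$. Write $H_{\lambda'}=P/Q$ with coprime real polynomials and $Q(0)=1$. Suppose $\zeta'\ne0$ and $(Z,U)\in\mathbb C^2$ satisfy

$$Q(\zeta')Z+P(\zeta')U=0.\tag{9}$$

Then $(Z,U)=a\,(-P(\zeta'),Q(\zeta'))$ for some $a\in\mathbb C$. Let $\chi^t=a(\zeta')^{-t}$ for $t\ge-\max\{\deg P,\deg Q\}$, and let $\chi^t=0$ earlier.

The sequences $z=-P(\mathsf S)\chi$ and $u=Q(\mathsf S)\chi$ vanish in the far past and satisfy $z=-H_{\lambda'}(\mathsf S)u$. For $t\ge0$ they equal $Z(\zeta')^{-t}$ and $U(\zeta')^{-t}$. Multiplying them by an eigenvector for $\lambda'$ gives a solution of the linear relation in (3).

**The functions.** Fix a smooth $\vartheta$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\sigma,c_1,c_2\in\mathbb C$ with $|c_1|,|c_2|\le\delta\le1$. For $m=(m_1,m_2)\in\mathbb C^2$, write $\hat m_1=m_1/|m_1|$ and define

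$$\Lambda m=(\sigma m_1,\ m_2/2),\qquad G(m)=\vartheta(4|m_1|-4)\,\vartheta(j|m_2|)\,\Big(c_1m_2\hat m_1^{\,1-j},\ \frac{c_2}j\hat m_1^{\,j}\Big).$$

On the support of $G$ we have $1/2\le|m_1|\le3/2$ and $|m_2|\le2/j$. Hence its derivatives of order $l=0,1,2$ are bounded by $C\delta j^{l-1}$.

For $x,y\in\mathbb C^2$, with the real inner product, set

$$f=\Big\langle\Lambda\frac{x+y}2,\,x-y\Big\rangle,\qquad g=\vartheta(j|x-y|)\Big\langle G\Big(\frac{x+y}2\Big),\,x-y\Big\rangle,$$

and let $f_1=f+g$ and $f_2=f-g$.

Since $|x-y|\le2/j$ on the support of $g$, we have $\|\nabla^2g\|\le C'\delta$ for an absolute constant $C'\ge1$. Take $\delta=\rho/C'$ and $c_0=(C')^{-2}$.

The quadratic $f$ has Hessian norm $\max\{|\sigma|,1/2\}$. It is strongly convex-strongly concave with modulus $\min\{\operatorname{Re}\sigma,1/2\}$. So if $\operatorname{Re}\sigma\ge\mu$ and $|\sigma|\le1/2$, we obtain an instance of the required kind, with $z^*=0$. On the diagonal $x=y=m$,

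$$F_{1,2}([m;m])=[\Lambda m\pm G(m);\ \Lambda m\pm G(m)].$$

**The orbit.** Write $R=R_\lambda(\zeta^j)$ and set

$$c_2=\frac\delta{\max\{1,|R|\}},\qquad A=-\frac{c_2R}j,\qquad \beta=\max\{0,\ \mu+\operatorname{Re}K_1(\zeta)\},\qquad\sigma=\beta-K_1(\zeta).$$

Then $|A|=\delta\min\{1,|R|\}/j\le1/j$, and (7) gives $\beta\le\delta|A|$. We can therefore choose $|c_1|\le\delta$ with $c_1A=-\beta$. Also $\mu\le\operatorname{Re}\sigma\le1/4$ and $|\operatorname{Im}\sigma|\le1/4$, as required.

At time $t\ge0$, place the two nodes on the diagonal at $m=(\zeta^{-t},\pm A\zeta^{-jt})$. Each half of their operator values is then

$$\Big((\sigma+c_1A)\zeta^{-t},\ \pm\Big(\frac A2+\frac{c_2}j\Big)\zeta^{-jt}\Big).$$

The first coordinate lies along the eigenvector $(1,1)$. It satisfies (9) for $(\lambda',\zeta')=(1,\zeta)$, because $\sigma+c_1A=-K_1(\zeta)$. The second lies along $(1,-1)$. It satisfies (9) for $(\lambda',\zeta')=(\lambda,\zeta^j)$, because $R_\lambda=P/(Q+P/2)$.

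These sequences thus extend to a run, and $|\bar z^t|=\sqrt2$ for all $t\ge0$. ∎

### 7.2 Proof of Theorem 1

Part (i) is the case $J=0$ of Theorem 2, proved in Section 7.4.

For (ii) and (iii), take $\lambda=1-\gamma$. Choose $\phi\in(0,\pi/3]$ with $|1-e^{i\phi}|^2=\gamma/\lambda$, so that $\phi\le2\sqrt\gamma$. On the unit circle, $s+\bar s=|s|^2$. At $e^{i\phi}$ we also have $\gamma/s=\lambda\bar s$, so (5) gives

$$K_\lambda(e^{i\phi})=\frac\gamma\alpha,\qquad R_\lambda(e^{i\phi})=\frac1{\gamma/\alpha+1/2}.$$

For $\zeta=e^{i\phi/j}$, (5) also gives

$$|K_1(\zeta)|\le\frac{2\sqrt\gamma}{\alpha j},\qquad \operatorname{Re}K_1(\zeta)\le\frac{2\gamma}{\alpha j^2}.$$

For (iii) we may assume $\rho\le1/2$. Then (7) holds if we take $j$ large and afterwards $\mu$ small.

For (ii), take $\rho=1/2$, $j=\lceil\kappa^{2/3}\rceil$ and $C_1=\max\{8,24/c_0\}$. The hypotheses give

$$|K_1(\zeta)|\le\frac2{C_1\sqrt\gamma\,\kappa^{1/3}}\le\frac14,\qquad \mu+\operatorname{Re}K_1(\zeta)\le\frac2\kappa.$$

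Since $C_1\kappa^{-1/3}\le1$, we have $\min\{1,R_\lambda(e^{i\phi})\}\ge\frac23C_1\kappa^{-1/3}$. The right side of the second inequality in (7) is thus at least $c_0C_1/(12\kappa)\ge2/\kappa$.

In both cases Lemma 1 supplies a run that stays away from $z^*$. It satisfies (2), and it remains to match the first step of DPPSP.

Averaging $\mathbf z+\alpha\Delta\mathbf u=WE\mathbf z$ shows that $\Delta\bar z+\alpha\bar u$ is constant in time, hence zero. Therefore

$$\mathbf c=\frac{(2W-I)\mathbf z^0-\mathbf z^1}\alpha-F(\mathbf z^1)$$

has average zero. Add its components to the operators $F_n$, by adding linear terms to the $f_n$. This changes neither $f$, nor the Hessians, nor (2). The first step now holds as well. ∎

### 7.3 A Bound for the Average Iterate

Let $\eta=\alpha\mu/4\le1$. In this subsection all sequences vanish for $t\le0$. Put

$$\|w\|_T^2=\sum_{t\le T}(1+\eta)^t|w^t|^2,$$

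and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product with $T=\infty$.

By Parseval's identity, $w\mapsto\sum_tw^t\zeta^t$ is an isometry into $L^2$ of the circle $|\zeta|^2=1+\eta$. Under it, $\mathsf S$ acts as $\zeta$ and $\Delta$ as $s=1-\zeta$. If the symbol of a filter is analytic on the closed disc, its maximum modulus bounds the filter in every norm $\|\cdot\|_T$. In particular $\mathsf S,\Delta,E$ have norms at most $2,3,5$.

Define filters by their symbols:

$$D_0=1,\qquad D_j=\frac s{s+\nu_j}\ \ (1\le j\le J),\qquad \mathcal A=\sum_{j=1}^Jb_jD_j,\qquad\mathcal K=\frac s\alpha+\mathcal A.$$

With zero initial data, (6) gives $\mathbf z-\mathbf a_j=D_j\mathbf z$. Let $B=\sum_{j=1}^Jb_j$.

For $j\ge1$ we have $\nu_j\ge2\eta$. On the circle,

$$2\operatorname{Re}s=|s|^2-\eta,\qquad |s+\nu_j|^2=\nu_j(\nu_j-\eta)+(1+\nu_j)|s|^2.\tag{10}$$

So $|D_j|\le1$, and $\mathcal A$ has norm at most $B$.

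**Lemma 2.** *Let $\mathcal M$ be maximal and $\mu$-strongly monotone, with $0\in\mathcal M(0)$. Suppose that*

$$(w+\Delta w'-\mathcal K\xi)^t\in\mathcal M(\xi^t)\quad\text{for all }t.$$

*Then for every $T$,*

$$\|\xi\|_T\le\frac2\mu\big(\|w\|_T+3\|w'\|_T\big),\qquad \|\Delta\xi\|_T\le\Gamma\|w\|_T+\Gamma'\|w'\|_T,$$

*where*

$$\Gamma^2=8\Big(J^3\alpha^2r+\frac\alpha{b_J}\Big),\qquad \Gamma'^2=16\alpha^2(1+J^2\alpha B).$$

*Proof.* **Step 1: damping.** By (10), for $j\ge1$,

$$\operatorname{Re}D_j=\frac{|s|^2+\nu_j\operatorname{Re}s}{|s+\nu_j|^2}\ge|D_j|^2-\frac\eta{\nu_j}.$$

We have $\sum_{j\ge1}b_j/\nu_j\le1/\alpha$ and $\mu-3\eta/(2\alpha)\ge\mu/2=b_0$. Hence

$$\mu+\operatorname{Re}\mathcal K\ge\sum_{j=0}^Jb_j|D_j|^2+\frac{|s|^2}{2\alpha}.\tag{11}$$

Pair the inclusion with $\xi$ truncated at time $T$. Causality of $\mathcal K$, strong monotonicity and (11) give

$$\frac\mu2\|\xi\|_T^2\le\|w+\Delta w'\|_T\,\|\xi\|_T.$$

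This proves the first bound.

For the second bound, replace $w$ and $w'$ by zero after time $T$, and continue $\xi$ by solving the inclusion. This is possible because $\mathcal M$ is maximal and the constant coefficient of $\mathcal K$ is positive. The first bound shows that the new $\xi$ has finite norm. It thus suffices to treat $T=\infty$, with all norms finite.

**Step 2: the filters $D_j$ preserve monotonicity.** Let $u=w+\Delta w'-\mathcal K\xi$. For every lag $l\ge0$, strong monotonicity gives

$$\langle(I-\mathsf S^l)u,(I-\mathsf S^l)\xi\rangle\ge\mu\|(I-\mathsf S^l)\xi\|^2.$$

Fix $j\ge1$, write $\nu=\nu_j$, and average these inequalities with weights $\nu(1+\nu)^{-l-1}$. Summing geometric series and using (10),

$$\sum_{l\ge0}\frac{\nu\,|1-\zeta^l|^2}{(1+\nu)^{l+1}}=1+\frac\nu{\nu-\eta}-2\operatorname{Re}\frac\nu{s+\nu}=\frac{2\nu-\eta+\nu^2}{\nu-\eta}\,|D_j|^2.$$

The last factor in front of $|D_j|^2$ is a positive constant. Therefore

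$$\langle D_ju,D_j\xi\rangle\ge\mu\|D_j\xi\|^2.\tag{12}$$

This also holds for $j=0$, since $0\in\mathcal M(0)$.

**Step 3: one estimate for each scale.** Substitute the definition of $u$ into (12) and apply (11). The Cauchy–Schwarz inequality on the circle and $|D_j|\le1$ give

$$\sum_{l=0}^Jb_l\|D_lD_j\xi\|^2+\frac{\|\Delta D_j\xi\|^2}{2\alpha}\le\|w\|\,\|D_j^2\xi\|+\|w'\|\,\|\Delta D_j\xi\|.$$

By Young's inequality,

$$b_{j+1}\|D_{j+1}D_j\xi\|^2+\frac{\|\Delta D_j\xi\|^2}{4\alpha}\le V_j:=\frac{\|w\|^2}{2b_j}+\alpha\|w'\|^2,\tag{13}$$

where the first term is omitted for $j=J$.

**Step 4: summing the scales.** Put $\nu_0=0$. If $\nu_{j-1}\le|s|\le\nu_j$, then $|D_{j-1}|\ge1/2$ and $|D_j|\ge|s|/(2\nu_j)$. If $|s|\ge\nu_J$, then $|D_J|\ge1/2$. So everywhere on the circle,

$$|s|^2\le16\sum_{j=1}^J\nu_j^2|D_jD_{j-1}|^2+4|sD_J|^2.$$

Combining this with (13) and $\nu_j=J\alpha b_j$,

$$\|\Delta\xi\|^2\le16\sum_{j=1}^J\frac{\nu_j^2}{b_j}V_{j-1}+16\alpha V_J=\Gamma^2\|w\|^2+\Gamma'^2\|w'\|^2.\qquad∎$$

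**Initial conditions.** The next two proofs use the following conventions. Translate so that $z^*=0$. Restrict every sequence to $t\ge1$ and extend it by zero. For $t\ge1$, (6) becomes

$$\mathbf v^t=\tilde{\mathbf v}^t+F(\mathbf 0)-\sum_{j=1}^Jb_j(1+\nu_j)^{-t}\mathbf a_j^0,\qquad \tilde{\mathbf v}:=F(\mathbf z)-F(\mathbf 0)+\mathcal A\mathbf z.\tag{14}$$

The geometric sum has norm at most $\sum_jb_j\nu_j^{-1/2}|\mathbf a_j^0|$. Discarding the history affects the recursions only at times $t\le3$. We write "err" for the terms produced by these two effects, and $\mathcal I$ for any finite bound independent of $T$.

For the initialization of Section 4, the history and $F(\mathbf 0)$ have size at most $M_0$. All coefficients below are polynomially bounded in $1/(\alpha\mu)$. Hence every $\mathcal I$ is at most $C(\alpha\mu)^{-C}M_0$.

In a general run, define the anchors for all $t$, and use $\mathbf u^t$ in place of $F(\mathbf z^t)$ in (6). The same recursions hold, and $\mathcal I$ is again finite. In both cases it suffices to prove $\|\mathbf z\|_T\le\mathcal I$.

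### 7.4 Proof of Theorem 2

Let $\xi=\bar z$ and $\mathbf e=\mathbf z-\mathbf 1\xi$. The parameters give $b_J=\theta^3/2$, $B\le J/2$ and $\eta\le\gamma/2$.

**The average.** Averaging Algorithm 1 shows that $\bar z^t-\bar z^{t-1}+\alpha\bar v^t$ is constant, and it is initially zero. By (14) and $\bar F(0)=0$,

$$\mathcal K\xi+\bar F(\xi)=w,\qquad w=\bar F(\xi)-\frac1N\sum_nF_n(z_n)+\text{err}.$$

Thus $\|w\|_T\le\|\mathbf e\|_T+\mathcal I$. Lemma 2 with $\mathcal M=\bar F$ and $w'=0$ gives

$$\|\Delta\xi\|_T\le\Gamma\|\mathbf e\|_T+\mathcal I.\tag{15}$$

**The disagreement.** The algorithm reads $(I-WE)\mathbf z=-\alpha\Delta\tilde{\mathbf v}+\text{err}$. On an eigenspace with $\beta:=1-\lambda\ge\gamma$, the symbol of $I-WE$ is

$$Q_\lambda=\beta+\lambda s^2=(\sqrt\lambda\,s+i\sqrt\beta)(\sqrt\lambda\,s-i\sqrt\beta).$$

Let $|\zeta|^2\le1+\eta$. Since $|\sqrt\lambda\pm i\sqrt\beta|=1$, each factor has modulus at least $1-\sqrt\lambda|\zeta|\ge\beta/4$. Taking their sum and difference shows that the larger factor has modulus at least $\max\{\sqrt\beta,\sqrt\lambda|s|\}$. Since $|s|\le3$, this maximum is at least $|s|/\sqrt{18}$. Therefore

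$$|1/Q_\lambda|\le4\gamma^{-3/2},\qquad |s/Q_\lambda|\le17/\gamma.$$

Now split

$$\tilde{\mathbf v}=\big[F(\mathbf 1\xi)-F(\mathbf 0)\big]+\mathbf 1\mathcal A\xi+\big[F(\mathbf z)-F(\mathbf 1\xi)+\mathcal A\mathbf e\big].$$

After applying $\Delta$, the first bracket has norm at most $\|\Delta\xi\|_T$. The middle term is the same at all nodes. The last bracket has norm at most $(1+B)\|\mathbf e\|_T$. Hence

$$\|\mathbf e\|_T\le\frac{4\alpha}{\gamma^{3/2}}\|\Delta\xi\|_T+\frac{17\alpha(1+B)}\gamma\|\mathbf e\|_T+\mathcal I.$$

The coefficient of $\|\mathbf e\|_T$ on the right is at most $0.17$, so

$$\|\mathbf e\|_T\le5\alpha\gamma^{-3/2}\|\Delta\xi\|_T+\mathcal I.\tag{16}$$

**Combining the estimates.** By the choice of $\alpha$ and $r$,

$$\big(5\alpha\gamma^{-3/2}\Gamma\big)^2=\frac{200}{\gamma^3}\Big(J^3\alpha^4r+\frac{\alpha^3}{b_J}\Big)\le200\,(10^{-8}+2\cdot10^{-6})<\frac14.$$

So (15) and (16) give $\|\Delta\xi\|_T\le\mathcal I$ and $\|\mathbf e\|_T\le\mathcal I$. The first bound of Lemma 2 then gives $\|\xi\|_T\le\mathcal I$. ∎

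### 7.5 Proof of Theorem 3

Here $\alpha=1/100$, $1\le J\le\ell$, $b_J\ge\ell^{-2}/2$ and $B\le2\ell^{-2}$. Hence $\Gamma\le\ell^{3/2}$ and $\Gamma'\le1/20$. Since $T_k(\frac{1+\gamma}{1-\gamma})\ge\frac12e^{2k\sqrt\gamma}$, the norm of $\widetilde W$ on $\mathbf 1^\perp$ is at most $\varepsilon:=10^{-4}\ell^{-3/2}$.

Put $\xi=\Pi(\bar p)$ and $\mathbf e=\mathbf p-\mathbf 1\bar p$. Projections are nonexpansive, so $|\mathbf z^t-\mathbf 1\xi^t|\le|\mathbf e^t|$. Consequently

$$\|\Delta\mathbf z\|_T\le\|\Delta\xi\|_T+3\|\mathbf e\|_T,\qquad\|\Delta\tilde{\mathbf v}\|_T\le2\|\Delta\mathbf z\|_T,\qquad\|\Delta\boldsymbol\psi\|_T\le3\|\Delta\mathbf z\|_T+\mathcal I.$$

**The disagreement.** Step 2 of the algorithm gives

$$\|\mathbf e\|_T\le\varepsilon\big(2\|\mathbf e\|_T+\|\Delta\boldsymbol\psi\|_T\big)+\mathcal I\le\varepsilon\big(11\|\mathbf e\|_T+3\|\Delta\xi\|_T\big)+\mathcal I.$$

Thus $\|\mathbf e\|_T\le6\varepsilon\|\Delta\xi\|_T+\mathcal I$.

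**The average.** Step 2 preserves $\bar p=\bar\psi$, so $(\bar\psi^t-\xi^t)/\alpha\in\mathcal N_{\mathcal Z}(\xi^t)$. Let $V$ be the average of $\tilde{\mathbf v}$ over the nodes. Using (14) and $E=I-\Delta^2$, we obtain for $t\ge1$

$$\bar F(\xi)+\frac{\bar\psi-\xi}\alpha=w+\Delta w'-\mathcal K\xi,$$

where

$$w=\bar F(\xi)-\frac1N\sum_nF_n(z_n)+\Big(\frac{\mathsf S}\alpha-\mathcal A\Big)(\bar z-\xi)+\text{err},\qquad w'=\Delta V.$$

So Lemma 2 applies with $\mathcal M=\bar F+\mathcal N_{\mathcal Z}$. The estimates above give

$$\|w\|_T\le400\|\mathbf e\|_T+\mathcal I\le2400\,\varepsilon\|\Delta\xi\|_T+\mathcal I,\qquad\|w'\|_T\le4\|\Delta\xi\|_T+\mathcal I.$$

Lemma 2 now yields $\|\Delta\xi\|_T\le(0.24+0.2)\|\Delta\xi\|_T+\mathcal I$. Hence $\Delta\xi$, $\mathbf e$, $w$ and $w'$ all have norm at most $\mathcal I$. By the first bound of Lemma 2 the same holds for $\xi$, and therefore for $\mathbf z$. ∎

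### 7.6 Proof of Theorem 4

Suppose a stationary method achieves the rate $e^{-\eta}$ of Definition 3 for some $\eta>0$. Put $\tau=\mu/\eta$, so that $k/\eta=\kappa k\tau$. We must show that

$$k\tau\ge c\,\gamma^{-1/2}\log\log\kappa .$$

Throughout, $\mu=1/\kappa$ is smaller than a suitable absolute constant. Let $\mathbb D=\{|\zeta|<e^\eta\}$.

**Step 1: quadratic instances.** Let $\Sigma=\{\sigma\in\mathbb C:\operatorname{Re}\sigma\ge\mu,\ |\sigma|\le1\}$. For $\sigma\in\Sigma$, give both nodes the function

$$\tfrac12(\operatorname{Re}\sigma)(x^2-y^2)-(\operatorname{Im}\sigma)\,xy.$$

Its operator is $z\mapsto\sigma z$ on $\mathbb C$.

Let $\lambda\in(0,1-\gamma]\cup\{1\}$. If $K_\lambda(\zeta)=-\sigma$ for some nonzero $\zeta\in\mathbb D$, then (9) gives a run proportional to $\zeta^{-t}$. This violates the rate. Also $K_\lambda(0)=1/h_0\in(1,\infty]$. Hence $-K_\lambda$ takes no value in $\Sigma$ on $\mathbb D$.

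The set $\Sigma$ contains the disc of radius $1/4$ about $1/2$. So $R_\lambda$ is analytic on $\mathbb D$, with $|R_\lambda|\le4$. Since $R_\lambda=H_\lambda/(1+H_\lambda/2)$ and $h_0$ is constant, the $l$-th Taylor coefficient of $R_\lambda$ is a real polynomial in $\lambda$ of degree at most $kl$.

Next take $F_n(z)=(z-z^*)/2$ with $z^*\ne0$, and the run with zero history. Its average converges to $R_1(1)z^*/2$. Thus $R_1(1)=2$, that is, $K_1(1)=0$.

**Step 2: a fast rate limits the total damping.** The set $\Sigma$ also contains the closed disc with diameter $[\mu,\mu+1/2]$. Therefore $Y:=K_1+\mu$ has no zero on $\mathbb D$, and $\operatorname{Re}(1/Y)>-2$ there. The function

$$\Phi=\frac1{4+1/Y}$$

is analytic on $\mathbb D$ and real on the real axis. It satisfies

$$\operatorname{Re}\Phi\ge2|\Phi|^2>0,\qquad\Phi(1)\le\mu,\qquad\Phi(0)\ge\tfrac15.\tag{17}$$

For $0<\delta\le1$, Harnack's inequality on $\mathbb D$ gives

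$$\Phi(1-\delta)\le\frac{e^\eta+1}{e^\eta+1-\delta}\cdot\frac{e^\eta-1+\delta}{e^\eta-1}\,\Phi(1)\le2\mu+2\tau\delta.$$

Taking $\delta=1$ shows that $\tau\ge1/20$, and so $\eta\le20\mu$.

The Poisson kernel of the unit disc at the point $1-\delta$ is at least $\delta/(\delta^2+\omega^2)$. Hence

$$\frac1{2\pi}\int_{-\pi}^\pi\frac\delta{\delta^2+\omega^2}\operatorname{Re}\Phi(e^{i\omega})\,d\omega\le2\mu+2\tau\delta.\tag{18}$$

With $\delta=\eta$, this implies

$$\int_\eta^\pi\frac{\operatorname{Re}\Phi(e^{i\omega})}{\omega^2}\,d\omega\le16\pi\tau.\tag{19}$$

**Step 3: every frequency needs damping.** We claim that for all $\lambda\in(0,1-\gamma]$, all real $\omega$ and all integers $j\ge1$,

$$\operatorname{Re}\Phi(e^{i\omega})\ge\frac cj\,|R_\lambda(e^{ij\omega})|.\tag{20}$$

If $|K_1(e^{i\omega})|>1/4$, then $|Y|\ge1/8$ and $|\Phi|\ge1/12$ at this point. The claim follows from (17) and $|R_\lambda|\le4$.

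Otherwise $|Y|\le1/2$. The method converges on every instance, so the second inequality in (7) must fail for $\rho=1/2$. Hence $\operatorname{Re}Y\ge c_0|R_\lambda(e^{ij\omega})|/(16j)$. The claim now follows from

$$\operatorname{Re}\Phi=\frac{\operatorname{Re}Y+4|Y|^2}{|1+4Y|^2}\ge\frac{\operatorname{Re}Y}9.$$

**Step 4: the disagreement must be small.** Fix $\phi\in[\sqrt\kappa\,\eta,\pi/2]$, and let $j$ range over the powers of two in $[1,\sqrt\kappa]$. The intervals $[\phi/j,2\phi/j]$ lie in $[\eta,\pi]$ and have disjoint interiors. By (20) and a change of variables,

$$\int_{\phi/j}^{2\phi/j}\frac{\operatorname{Re}\Phi(e^{i\omega})}{\omega^2}\,d\omega\ge\frac c{\phi^2}\int_\phi^{2\phi}|R_\lambda(e^{i\omega})|\,d\omega.$$

The right side does not depend on $j$, and there are at least $\frac12\log_2\kappa$ values of $j$. By (19) and $|R_\lambda|\le4$,

$$\frac1\phi\int_\phi^{2\phi}|R_\lambda(e^{i\omega})|\,d\omega\le\min\Big\{4,\frac{C\tau\phi}{\log\kappa}\Big\}\le C\sqrt{\frac{\tau\phi}{\log\kappa}}.\tag{21}$$

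**Step 5: extracting a gossip polynomial.** Let $n=\lceil10^5\tau\rceil$, so that $\tau\le n\le C\tau$. The Fejér kernel $\mathcal F_n(\omega)=\sum_{|l|<n}(1-|l|/n)e^{il\omega}$ has mean one, and on $[-\pi,\pi]$

$$0\le\mathcal F_n(\omega)\le\frac{11n}{1+n^2\omega^2}.$$

For $\lambda\in(0,1-\gamma]\cup\{1\}$, define

$$\Psi(\lambda)=\frac1{2\pi}\int_{-\pi}^\pi R_\lambda(e^{i\omega})\,\mathcal F_n(\omega)\,d\omega.$$

This is a fixed linear combination of the first $n$ Taylor coefficients of $R_\lambda$. By Step 1, it is a real polynomial in $\lambda$ of degree at most $kn$.

We first show that $\Psi(1)\ge1$. If $|\Phi|\le1/8$, then $|Y|\le2|\Phi|$, and so

$$|R_1-2|=2|K_1||R_1|\le8\mu+16|\Phi|.$$

Otherwise $|R_1-2|\le6\le48|\Phi|$. In both cases $|R_1-2|\le8\mu+48|\Phi|$. The Cauchy–Schwarz inequality, (17), and (18) with $\delta=1/n$ now give

$$|\Psi(1)-2|\le8\mu+48\sqrt{11(\mu+\tau/n)}\le1.$$

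Next let $\lambda\in(0,1-\gamma]$. By symmetry it suffices to integrate $|R_\lambda|\mathcal F_n$ over $[0,\pi]$. Apply (21) on the intervals $[\phi,2\phi]$ with $\phi=\pi2^{-l}\ge\sqrt\kappa\,\eta$ and $l\ge1$. The remaining interval has length at most $2\sqrt\kappa\,\eta$, so it contributes at most $Cn\sqrt\kappa\,\eta\le C\kappa^{-1/2}$. Thus

$$|\Psi(\lambda)|\le\frac C{\sqrt\kappa}+\frac C{\sqrt{\log\kappa}}\sum_{\phi}\frac{(n\phi)^{3/2}}{1+(n\phi)^2}\le\frac C{\sqrt{\log\kappa}}.$$

The last step holds because the dyadic sum is bounded by an absolute constant.

Finally, apply the extremal property of Chebyshev polynomials to $\Psi$ on $[0,1-\gamma]$:

$$1\le\Psi(1)\le\frac C{\sqrt{\log\kappa}}\;T_{kn}\Big(\frac{1+\gamma}{1-\gamma}\Big)\le\frac{C\,e^{3kn\sqrt\gamma}}{\sqrt{\log\kappa}}.$$

So $kn\ge c\,\gamma^{-1/2}\log\log\kappa$ for $\kappa\ge\kappa_0$. Since $n\le C\tau$, the theorem follows. ∎
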